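# ON ATTAINING THE INFORMATION BOUND IN CONVEX SEMIPARAMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

A Euclidean parameter θ is to be estimated in a dominated model whose density is affine in an abstract nuisance parameter η and continuously differentiable in quadratic mean in θ. We show that Stein's orthogonality condition by itself guarantees that the score function for θ can be estimated consistently. If the Fisher information is nonsingular, an adaptive estimator exists if and only if Stein's condition holds and θ can be estimated at some rate, however slow. Under the same regularity, a consistent estimator suffices in the orthogonal models with a sufficient statistic studied by Klaassen and van Zwet.

For a real θ that is estimable at some rate, we also treat the case without orthogonality. One randomized estimator has asymptotic risk at most the upper semicontinuous envelope of the information bound, for every η and almost every θ. No smaller upper semicontinuous bound is possible, up to a null set of θ. An example shows that the information bound itself may be unattainable.

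KEY WORDS & PHRASES: adaptation, score function, convex model, mixture model, unbiased estimating function.

## 1. A CRITERION FOR ADAPTATION.

We observe $N$ independent copies $X_1,\ldots,X_N$ of a random element with density $f_{\eta\theta}$ with respect to a σ-finite measure μ. The sample space is arbitrary, except that its σ-field is countably generated. The parameter θ ranges over an open set $\Theta\subset\mathbb R^d$ and the nuisance parameter η over a set $H$. Probabilities and expectations are denoted by $P_{\eta\theta}$ and $E_{\eta\theta}$. Put $s_{\eta\theta}=f_{\eta\theta}^{1/2}$. Our two assumptions on the model are

(1.1) $H$ is convex and $\eta\mapsto f_{\eta\theta}$ is affine for every θ;

(1.2) for every η, the map $\theta\mapsto s_{\eta\theta}\in L^2(\mu)$ is continuously differentiable.

We write the derivative in (1.2) as $\frac12\rho_{\eta\theta}=\frac12\tau_{\eta\theta}s_{\eta\theta}$. Thus τ is the score function for θ, and $I(\eta,\theta)=E_{\eta\theta}\tau\tau^T$ is the information for known η. No compactness of $H$ and no uniformity in η is assumed.

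If $\eta=\frac12(\eta_0+\eta_1)$ with $\eta_0,\eta_1\in H$, we call every multiple of

$$\sigma=(f_{\eta_1\theta}-f_{\eta_0\theta})/f_{\eta\theta}$$

a *nuisance score* at $(\eta,\theta)$. The nuisance scores are bounded and form a linear space. The condition of Stein (1956) is

$$E_{\eta\theta}\,\tau_{\eta\theta}\,\sigma=0\quad\text{for all }(\eta,\theta)\text{ and all nuisance scores }\sigma\text{ at }(\eta,\theta).\tag{1.3}$$

An estimator $T_N$ is *adaptive at* $(\eta,\theta)$ if, under $P_{\eta\theta}$,

$$T_N=\theta+\frac1N\sum_{i=1}^N I^{-1}(\eta,\theta)\,\tau_{\eta\theta}(X_i)+o_P(N^{-1/2}).\tag{1.4}$$

It is *adaptive* if this holds everywhere. We say that θ is *estimable at some rate* if there are estimators $\tilde\theta_N$ and constants $\delta_N\to0$ such that, for every $(\eta,\theta)$,

$$P_{\eta\theta}(|\tilde\theta_N-\theta|\le\delta_N)\to1.\tag{1.5}$$

Finally, a function $g$ is *unbiased at* θ if $E_{\eta\theta}|g|^2<\infty$ and $E_{\eta\theta}\,g=0$ for every η.

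Klaassen and van Zwet (1984) consider models in which, for fixed θ, a statistic $\psi(X_1;\theta)$ is sufficient for η and

$$E_{\eta\theta}\big(\tau_{\eta\theta}(X_1)\mid\psi(X_1;\theta)\big)=0.\tag{1.6}$$

They prove that an estimator of θ can come close to the Cramér-Rao bound only if the score can be estimated well. This raises the question whether the score can in fact be estimated, when the model offers no derivative of a density that one could smooth.

Two remarks suggest that it can. First, under (1.6) any guess $w$ at the score may be replaced by $g=w-E(w\mid\psi)$, which is unbiased and at least as close to τ for every η. Second, let $g$ be unbiased at a value $t$ that differs slightly from the true θ. Then $E_{\eta\theta}\,g\approx-(t-\theta)^TE_{\eta\theta}\,g\tau$. The sample mean of $g$ therefore carries information on the inner product of $g$ with the unknown score, and this allows us to compare guesses. It turns out that sufficiency is not needed for either step.

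**THEOREM 1.1.** *Assume* (1.1)–(1.3) *and fix* θ.

(i) *For every bounded $\mathbb R^d$-valued function $w$ there is a function $g$, unbiased at θ, such that*
$$E_{\eta\theta}|g-\tau_{\eta\theta}|^2\le E_{\eta\theta}|w-\tau_{\eta\theta}|^2\quad\text{for all }\eta\in H.$$

(ii) *There are estimators $\hat\tau_N(\cdot\,;X_1,\ldots,X_N)$, unbiased at θ for each value of the sample, such that for every η*
$$\int|\hat\tau_N-\tau_{\eta\theta}|^2f_{\eta\theta}\,d\mu\to0\quad\text{in }P_{\eta\theta}\text{-probability}.$$

Our main result is the following.

**THEOREM 1.2.** *Assume* (1.1) *and* (1.2), *and let $I$ be nonsingular everywhere. An adaptive estimator exists if and only if Stein's condition* (1.3) *holds and θ is estimable at some rate.*

**COROLLARY 1.1.** *Let $H$ be an arbitrary set. Assume* (1.2), *with $I$ nonsingular everywhere. For every θ, let $\psi(X_1;\theta)$ be sufficient for η and satisfy* (1.6) *for all η. Then an adaptive estimator exists if and only if a consistent estimator of θ exists.*

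Stein (1956) put forward orthogonality as a necessary condition. Beran (1974) and Stone (1975) constructed adaptive estimators of a centre of symmetry. Bickel (1982) proved that adaptation is possible in convex models under two further hypotheses. One is the existence of a $\sqrt N$-consistent estimator. The other is his Condition H, which is essentially the conclusion of theorem 1.1(ii). Schick (1986) and Klaassen (1987) gave general sufficient, and necessary and sufficient, conditions. These again ask for a suitable estimator of the score or influence function, which has to be found model by model; see Bickel, Klaassen, Ritov and Wellner (1993). Theorems 1.1 and 1.2 show that in convex models such an estimator is supplied by Stein's condition, and that any preliminary rate will do.

We next drop orthogonality and take $d=1$. The efficient information is

$$\tilde I(\eta,\theta)=\inf_\sigma E_{\eta\theta}(\tau_{\eta\theta}-\sigma)^2,\tag{1.7}$$

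where σ runs through the nuisance scores. The efficient score $\tilde\tau$ is the component of τ orthogonal to them. For fixed θ, give $H$ the pseudometric $\|f_{\eta\theta}-f_{\eta'\theta}\|_1$, and let

$$I_*(\eta,\theta)=\lim_{\delta\downarrow0}\ \inf\{\tilde I(\eta',\theta):\|f_{\eta'\theta}-f_{\eta\theta}\|_1<\delta\}.\tag{1.8}$$

Then $1/I_*$ is the upper semicontinuous envelope of the information bound $1/\tilde I$. The asymptotic risk of a possibly randomized estimator is

$$r(\eta,\theta)=\sup_{c>0}\ \limsup_{N\to\infty}E_{\eta\theta}\min\{N(T_N-\theta)^2,c\}.$$

**THEOREM 1.3.** *Let $d=1$ and assume* (1.1) *and* (1.2).

(i) *If θ is estimable at some rate, there is a randomized estimator $T_N$ with the following property. For every η and almost every θ with $I_*(\eta,\theta)>0$, it is asymptotically linear with variance at most $1/I_*(\eta,\theta)$. Its influence function is orthogonal to the nuisance scores and has inner product 1 with τ. Where in addition $\tilde I(\cdot,\theta)$ is lower semicontinuous at η, the influence function is $\tilde\tau/\tilde I$, so that $T_N$ is efficient.*

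(ii) *Let $V(\cdot,\theta)$ be upper semicontinuous for every θ, and suppose that some estimator has $r(\eta,\theta)\le V(\eta,\theta)$ for every η and almost every θ. Then, for almost every θ, we have $V(\eta,\theta)\ge1/I_*(\eta,\theta)$ for all η.*

The null set in (i) may depend on η. The envelope in (i) cannot be replaced by the bound itself.

**THEOREM 1.4.** *There is a model with $d=1$ which satisfies* (1.1) *and* (1.2), *has $\tilde I\ge1/8$ and admits a uniformly $\sqrt N$-consistent estimator, but in which no estimator satisfies $\sqrt N(T_N-\theta)\to N(0,1/\tilde I)$ in distribution for every η and almost every θ.*

Ritov and Bickel (1990) gave models with positive information in which no polynomial rate can be achieved. In theorem 1.4 the model is convex and only the constant is out of reach. For mixture models, efficient estimators have been obtained by using a sufficient statistic (van der Vaart (1988, 1996), Pfanzagl (1990)) or continuity assumptions on the efficient score (Bhanja and Ghosh (1992)). Theorem 1.3 needs neither. The relation between unbiased estimating functions and the information bound is studied by Amari and Kawanabe (1997), Newey (2004) and Argañaraz and Escanciano (2026).

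Several ideas in the proofs have earlier sources. Lemma 2.1 is a minimax argument in the tradition of Huber (1964). Convexity is used in related ways by Donoho and Liu (1991) for rates and by van Parys and Zwart (2026) for large deviations. Criterion (2.9) is a finite-difference relative of the criteria of Cox (1985) and Hyvärinen (2005). The last step of our constructions is Le Cam's discretized one-step estimator, with the sample splitting of Schick (1986) and Klaassen (1987). Our results are existence theorems: we claim neither computability nor uniformity in η.

Section 2 contains the proofs. Section 3 applies theorem 1.3 to mixtures.

## 2. PROOF OF THE THEOREMS.

We may take μ to be a probability measure. The norm and inner product of $L^2(\mu)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $\mathbb P_n$ denotes an average over $n$ observations. When the true value $(\eta,\theta)$ is fixed, we omit η and write $s_t,\rho_t,P_t,E_t$ for $t\in\Theta$, and $\rho=\rho_\theta$.

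Let $[g]_b$ be $g$ truncated at $\pm b$. Since $(|x|-b)_+\le x^2/(4b)$,

$$|E_t[g]_b|\le(4b)^{-1}E_t\,g^21_{\{|g|>b\}}\quad\text{if }E_tg=0.\tag{2.1}$$

List the rational simple functions over a countable generating algebra as $w_1,w_2,\ldots$, inserting zero functions so that $|w_j|\le j$. This sequence is dense in $L^2(P)$ for every probability measure $P$.

We use three facts about families satisfying (1.2).

(a) If $t_N=\theta+O(N^{-1/2})$, then $P_{t_N}^N$ and $P_\theta^N$ are mutually contiguous.

(b) Consider a parametric family with nonsingular information $i(\theta)$. For every estimator and every bounded, symmetric, bowl-shaped loss $l$,
$$\limsup_N E_\theta\,l(\sqrt N(T_N-\theta))\ge\int l\,dN(0,i^{-1}(\theta))\quad\text{for almost every }\theta.$$
See Le Cam (1953) and van der Vaart (1997). For $d=1$ this gives $r\ge1/i$ almost everywhere. That conclusion remains true if $i$ may vanish: adjoin an independent $N(\varepsilon\theta,1)$ variable to each observation and let $\varepsilon\to0$.

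(c) If $s_0$ and $s_1$ satisfy (1.2), then $s_\lambda=((1-\lambda)s_0^2+\lambda s_1^2)^{1/2}$ is continuously differentiable in $(\theta,\lambda)$ for $0<\lambda<1$, with
$$2\partial_\theta s_\lambda=\frac{(1-\lambda)s_0\rho_0+\lambda s_1\rho_1}{s_\lambda},\qquad 2\partial_\lambda s_\lambda=\frac{s_1^2-s_0^2}{s_\lambda}.$$
These derivatives depend continuously in $L^2(\mu)$ on $(\lambda,s_0,s_1,\rho_0,\rho_1)$. To see this, note that $s_\lambda$ is the Euclidean norm of $(\sqrt{1-\lambda}\,s_0,\sqrt\lambda\,s_1)$. The norm is Lipschitz and is smooth away from the origin, and the derivative of this vector vanishes where the vector does. Dominated convergence then applies.

We begin with the duality on which the proofs rest. Fix θ. In (2.2) and lemma 2.1, τ and ρ stand for a single coordinate, and $\tilde I$ is given by (1.7) for that coordinate. For $g\in L^2(P_\eta)$ put

$$Q_\eta(g)=2E_\eta\,g\tau_\eta-E_\eta\,g^2=\|\rho_\eta\|^2-\|gs_\eta-\rho_\eta\|^2.\tag{2.2}$$

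This is concave in $g$. It is affine in η, because $\tau_\eta f_\eta$ is the $L^1$-derivative of $f_{\eta\theta}$ with respect to θ. An unbiased $g$ is orthogonal to all nuisance scores, and hence satisfies $Q_\eta(g)\le\tilde I(\eta)$. The lemma is a converse.

**LEMMA 2.1.** *If $\ell:H\to\mathbb R$ is affine and $\ell\le\tilde I$, there is an unbiased $g$ with $Q_\eta(g)\ge\ell(\eta)$ for all η.*

PROOF. First take a finite set $F=\{\eta_1,\ldots,\eta_k\}$. For a strictly positive probability vector $p$ let $\eta_p=\sum p_i\eta_i$. The spaces $L^2(P_{\eta_p})$ coincide and have equivalent norms. Let $Z$ be the closed subspace on which $E_{\eta_i}g=0$ for all $i$. In $L^2(P_{\eta_p})$, its orthogonal complement is spanned by the constant 1 and the nuisance scores $f_{\eta_i}/f_{\eta_p}-1$. As τ has mean zero,

$$\max_{g\in Z}Q_{\eta_p}(g)\ge\tilde I(\eta_p)\ge\ell(\eta_p).\tag{2.3}$$

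Consider
$$D=\{y\in\mathbb R^k:\text{ for some }g\in Z,\ y_i\le Q_{\eta_i}(g)-\ell(\eta_i)\text{ for all }i\}.$$
This set is convex and bounded above in each coordinate. It is closed, since lower bounds on all $Q_{\eta_i}(g)$ confine $g$ to a weakly compact set and each $Q_{\eta_i}$ is weakly upper semicontinuous.

If $0\notin D$, separation gives $p\ge0$ with $\sup_D p^Ty<0$. Because $D$ is bounded above, we may perturb $p$ to be strictly positive and then normalize it. This contradicts (2.3). Hence some $g_F\in Z$ has $Q_\eta(g_F)\ge\ell(\eta)$ for all $\eta\in F$.

Now take an ultrafilter on the finite subsets of $H$ that contains $\{F:\eta\in F\}$ for each η. For $F\ni\eta$ we have $\|g_Fs_\eta-\rho_\eta\|^2\le\|\rho_\eta\|^2-\ell(\eta)$. So $g_Fs_\eta$ has a weak limit $\gamma_\eta$ along the ultrafilter. It vanishes where $s_\eta$ does, and
$$\|\gamma_\eta-\rho_\eta\|^2\le\|\rho_\eta\|^2-\ell(\eta),\qquad\langle\gamma_\eta,s_\eta\rangle=0,\qquad\gamma_\eta s_{\eta'}=\gamma_{\eta'}s_\eta\ \text{ a.e.}$$
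Choose a sequence $\eta_m$ that maximizes the μ-measure of $\bigcup_m\{s_{\eta_m}>0\}$. Every $s_\eta$ vanishes a.e. outside this union. Put $g=0$ outside the union, and inside it put $g=\gamma_{\eta_m}/s_{\eta_m}$ for the first $m$ with $s_{\eta_m}>0$. Then $gs_\eta=\gamma_\eta$ a.e. for every η. ∎

The functions produced by lemma 2.1 need not be bounded, or continuous in θ. The next three lemmas allow us to use them nevertheless.

**LEMMA 2.2.** *Fix $(\eta,\theta)$. There is a function $\varepsilon(h)$, tending to 0 as $h\downarrow0$, such that for small $h$, $|t-\theta|\le h$ and all bounded $u$,*

$$\|u(s_t-s_\theta)\|\le\varepsilon(h)\,(\|us_t\|+h\|u\|_\infty),\tag{2.4}$$

$$|E_tu-E_\theta u-(t-\theta)^T\langle us_t,\rho\rangle|\le h\,\varepsilon(h)\,(\|us_t\|+h\|u\|_\infty).\tag{2.5}$$

PROOF. For bounded $\mathbb R^d$-valued $w$ write $s_t-s_\theta=\frac12(t-\theta)^Tw\,s_t+|t-\theta|R_t$. Then $\limsup_{t\to\theta}\|R_t\|\le\frac12\|\rho-ws_\theta\|$, and
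$$\|u(s_t-s_\theta)\|\le\tfrac12h\|w\|_\infty\|us_t\|+h\|u\|_\infty\|R_t\|.$$
Since $\|\rho-ws_\theta\|$ can be made arbitrarily small, (2.4) follows. For (2.5), apply (1.2) and (2.4) to
$$E_tu-E_\theta u=\langle2us_t-u(s_t-s_\theta),\ s_t-s_\theta\rangle.\qquad∎$$

**LEMMA 2.3.** *Let $\Theta'\subset\Theta$. For $j\ge1$ and $t\in\Theta'$ let $g_{jt}$ be real-valued and unbiased at $t$, with $\|g_{jt}s_{\eta t}\|\le c_j(1+\|\rho_{\eta t}\|)$ for all η and some constants $c_j$. Given $\tilde\theta_N$ and $\delta_N\to0$, there is an estimator $\hat\theta_N$ that is $\sqrt N$-consistent at every $(\eta,\theta)\in H\times\Theta'$ at which* (1.5) *holds and, for some $J$ and $\beta>0$,*

$$\max_{j\le J}|(t-\theta)^T\langle g_{jt}s_t,\rho\rangle|\ge2\beta|t-\theta|\quad\text{for all }t\in\Theta'\text{ near }\theta.\tag{2.6}$$

PROOF. Rescale so that $c_j=1$. Let $G_N$ be a maximal $N^{-1/2}$-separated subset of $\Theta'$, and put
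$$D_N(t)=\sum_j2^{-j}\max_b\ b\,\big|\mathbb P_N[g_{jt}]_b\big|,$$
where $b$ runs through the powers of two in $[1,\sqrt N]$. Let $\hat\theta_N$ minimize $D_N$ over the points of $G_N$ within $\delta_N+N^{-1/2}$ of $\tilde\theta_N$. Here and below, an estimator is given an arbitrary value when its definition does not apply.

Let $C$ bound $(1+\|\rho_t\|)^2$ near θ, and take $t_N\in G_N$ within $N^{-1/2}$ of θ. By (2.1),
$$E_{t_N}D_N(t_N)\le C/4+\sum_b b\sqrt{C/N}\le C/4+2\sqrt C.$$
By contiguity, $D_N(t_N)=O_P(1)$ under $P_\theta$. With probability tending to one, $t_N$ takes part in the minimization, and all points that do so are within $2\delta_N+N^{-1/2}$ of θ.

Fix $L\ge C/\beta$ and $K\ge2L$. Consider $t\in G_N$ for which $h=|t-\theta|$ lies between $KN^{-1/2}$ and $2\delta_N+N^{-1/2}$. All estimates below are uniform in such $t$. For large $N$ there is an admissible $b\in[L/h,2L/h)$. Choose $j\le J$ as in (2.6) and put $u=[g_{jt}]_b$.

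The set $A=\{|g_{jt}|>b\}$ has $P_t(A)\to0$. Therefore $P_\theta(A)\to0$ and $\|\rho1_A\|\to0$, so that $|(t-\theta)^T\langle us_t,\rho\rangle|\ge\beta h$ for large $N$. Now (2.1) and lemma 2.2 give
$$|E_\theta u|\ge\beta h-\frac{Ch}{4L}-o(h)\ge\frac{\beta h}2,\qquad E_\theta u^2\le2C.$$
Since $|u|\le2L/h$, Bernstein's inequality yields
$$P_\theta(|\mathbb P_Nu|<\beta h/4)\le2\exp(-\kappa Nh^2),$$
with $\kappa>0$ depending only on $\beta,C,L$. As $G_N$ is separated, the sum of these bounds over $t$ tends to 0 as $K\to\infty$, uniformly in $N$.

Outside these events, $D_N(t)\ge2^{-J}L\beta/4$ for all $t$ under consideration. Taking first $L$ and then $K$ large, we make $\limsup_N P_\theta(|\hat\theta_N-\theta|\ge KN^{-1/2})$ arbitrarily small. ∎

**LEMMA 2.4.** *Let $t_n=\theta+O(n^{-1/2})$. Suppose that $E_{t_n}g_n=0$ and $\|g_ns_{t_n}-\phi s_\theta\|\to0$. Then, under $P_\theta$,*
$$\mathbb P_ng_n=\mathbb P_n\phi-E_\theta(\phi\tau^T)(t_n-\theta)+o_P(n^{-1/2}).$$

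PROOF. The assumptions imply $E_\theta\phi=0$. For bounded $w$,
$$g_n-\phi=(g_n-w+E_{t_n}w)+(w-E_\theta w-\phi)-(E_{t_n}w-E_\theta w).$$
The first term is centred under $P_{t_n}$ and the second under $P_\theta$. Their respective variances are at most $\|(\phi-w)s_\theta\|^2+o(1)$. The last bracket equals $E_\theta(w\tau^T)(t_n-\theta)+o(n^{-1/2})$. Let $w=w^{(n)}$ tend to φ in $L^2(P_\theta)$ sufficiently slowly, and apply contiguity to the average of the first term. ∎

PROOF OF THEOREM 1.1. We treat the $k$-th coordinate, and in this proof τ and ρ denote that coordinate. Under (1.3) we have $\tilde I(\eta)=\|\rho_\eta\|^2\ge Q_\eta(w)$. Lemma 2.1 with $\ell(\eta)=Q_\eta(w)$ proves (i).

For every $j$ and $t$ we can therefore fix $g_{jt}$, unbiased at $t$, such that

$$\|g_{jt}s_{\eta t}-\rho_{\eta t}\|\le\|w_js_{\eta t}-\rho_{\eta t}\|\quad\text{for all }\eta.\tag{2.7}$$

We prove slightly more than (ii). Suppose that we are given a nonrandom $t_N=\theta+O(N^{-1/2})$ and $n\ge N/3$ observations. Put $d_j=\|w_js_\theta-\rho\|$. We shall select an index $\hat\jmath\le\log N$ for which

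$$d_{\hat\jmath}\to0\quad\text{and}\quad\|g_{\hat\jmath t_N}s_{t_N}-\rho\|\to0\quad\text{in }P_\theta\text{-probability}.\tag{2.8}$$

Part (ii) is the case $t_N=\theta$. The second assertion of (2.8) follows from the first by (2.7), (1.2) and $|w_{\hat\jmath}|\le\log N$.

Let $h=N^{-1/8}$, and let $t$ be $t_N$ with $h$ added to its $k$-th coordinate. Put $u_j=[g_{jt}]_{2/h}$. Let $\hat\jmath$ minimize

$$K_N(j)=\mathbb P_n\{2h^{-1}u_j+u_j^2+(u_j-w_j)^2\},\qquad j\le\log N.\tag{2.9}$$

The summands are $O(N^{1/4})$, so $\max_j|K_N(j)-E_\theta K_N(j)|=o_P(1)$. The $o(1)$ terms below are uniform in $j\le\log N$.

By (2.7), $\|g_{jt}s_t-\rho\|\le d_j+o(1)$. The set $A=\{|g_{jt}|>2/h\}$ has $P_t(A)=O(h^2\log^2N)$, and hence $\|\rho1_A\|=o(1)$. It follows that
$$\|g_{jt}s_t1_A\|\le d_j+o(1),\qquad\|u_js_t-\rho1_{A^c}\|\le\|g_{jt}s_t-\rho1_{A^c}\|\le d_j+o(1).$$
From (2.1) and (2.4) we obtain
$$2h^{-1}|E_tu_j|\le\tfrac14(d_j+o(1))^2,\qquad e_j:=\|u_js_\theta-\rho\|\le d_j+o(1)(1+d_j).$$
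Lemma 2.2, applied with $2h$, gives
$$E_\theta K_N(j)+\|\rho\|^2=e_j^2+\|(u_j-w_j)s_\theta\|^2+2h^{-1}E_tu_j+o(1)(1+d_j^2).$$
By the triangle inequality, the sum of the first two terms on the right lies between $\frac12d_j^2$ and $e_j^2+(e_j+d_j)^2$. Therefore
$$\tfrac14d_j^2-o(1)(1+d_j^2)\le E_\theta K_N(j)+\|\rho\|^2\le6d_j^2+o(1)(1+d_j^2).$$
Compare $\hat\jmath$ with any fixed $j$. Since $\inf_jd_j=0$, (2.8) follows. ∎

PROOF OF THEOREM 1.2. *Sufficiency.* Assume only (1.1)–(1.3). From any $\tilde\theta_N$ and $\delta_N\to0$ we construct an estimator that is adaptive at each point where $I$ is nonsingular and (1.5) holds.

Apply lemma 2.3 with $\Theta'=\Theta$ to the functions in (2.7), for all $d$ coordinates. The bound on their norms follows from (2.7). To verify (2.6), choose for each coordinate an index with small $d_j$. For $t$ near θ, the $d\times d$ matrix of inner products of the corresponding functions $g_{jt}s_t$ with the coordinates of ρ is then close to the nonsingular matrix $I$. We thus obtain a $\sqrt N$-consistent $\hat\theta_N$, which we round to the lattice $N^{-1/2}\mathbb Z^d$.

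Split the sample into halves of sizes $n_1,n_2$, with averages $\mathbb P^{(1)},\mathbb P^{(2)}$. For a lattice point $t_N$ and $m=1,2$, carry out the selection (2.9) for each coordinate on the half other than $m$. Let $\hat g_m$ and $\hat w_m$ be the vectors of selected functions $g_{\hat\jmath t_N}$ and $w_{\hat\jmath}$. Let $\hat B_m$ be the average of $\hat w_m\hat w_m^T$ over that same half. Put

$$T_N(t_N)=t_N+\sum_{m=1}^2\frac{n_m}N\,\hat B_m^{-1}\,\mathbb P^{(m)}\hat g_m.\tag{2.10}$$

Let $t_N=\theta+O(N^{-1/2})$ be nonrandom. The averages of $w_iw_j$, $i,j\le\log N$, differ from their expectations by $o_P(1)$ uniformly, so $\hat B_m\to I$ in probability by (2.8). Apply lemma 2.4 with $\phi=\tau$ to each half, conditionally on the other. This shows that $T_N(t_N)$ satisfies (1.4).

With probability arbitrarily close to one, $\hat\theta_N$ is one of a bounded number of such lattice points. Hence $T_N(\hat\theta_N)$ satisfies (1.4) as well.

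*Necessity.* An adaptive estimator satisfies (1.5) with $\delta_N=N^{-1/4}$. Let $\eta_\lambda=(1-\lambda)\eta_0+\lambda\eta_1$. For small $c\in\mathbb R^d$ and $t$ near θ, consider the family $t\mapsto f_{\eta_\lambda t}$ with $\lambda=\frac12+c^T(t-\theta)$. By (c) it satisfies (1.2), and its information at θ is $I_c=E(\tau+c\sigma)(\tau+c\sigma)^T$.

Fact (b) and continuity give $I^{-1}\ge I_c^{-1}$, that is, $I_c\ge I$. Taking traces, we find $2c^TE\tau\sigma+|c|^2E\sigma^2\ge0$ for all small $c$. Hence $E\tau\sigma=0$. ∎

PROOF OF COROLLARY 1.1. Enlarge the model by all finite mixtures over η. It then satisfies (1.1) and, by (c), also (1.2). By the factorization theorem, every nuisance score is a bounded function of ψ. Applying (1.6) to each component of a mixture gives (1.3). In view of the preceding proof, it remains to turn a consistent estimator into one that satisfies (1.5) on the original model.

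Put $g_{jt}=w_j-E(w_j\mid\psi(\cdot\,;t))$. This is unbiased at $t$ and bounded by $2j$, and $E_tg_{jt}\tau_t=E_tw_j\tau_t$ by (1.6). So (2.5) gives
$$E_\theta g_{jt}=-(t-\theta)^TE_\theta w_j\tau+o(|t-\theta|).$$
The vectors $E_\theta w_j\tau$ span $\mathbb R^d$. It follows that, near θ, the function $\Delta(t)=\sum_j2^{-j}j^{-1}|E_\theta g_{jt}|$ lies between two positive multiples of $|t-\theta|$.

Let $\Delta_N$ be its sample version. By Hoeffding's inequality, $\Delta_N-\Delta=o_P(N^{-1/3})$ uniformly over the lattice points in a bounded set. Among the lattice points with $\Delta_N\le N^{-1/3}$, take the one nearest to the consistent estimator. The lattice point nearest to θ qualifies with probability tending to one, so the new estimator is consistent. Its error is therefore $O_P(N^{-1/3})$, and (1.5) holds with $\delta_N=N^{-1/4}$. ∎

PROOF OF THEOREM 1.3(i). *Step 1: a dual formula.* Call $(a,g)$ a *certified pair at* $t$ if $a$ is bounded, $g$ is unbiased at $t$, and $Q_{\eta t}(g)\ge E_{\eta t}\,a$ for all η. We claim that

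$$I_*(\eta,t)=\sup\{E_{\eta t}\,a:(a,g)\text{ certified at }t\}.\tag{2.11}$$

For a certified pair, $E_{\eta t}\,a$ is a continuous minorant of $\tilde I(\cdot,t)$, so it is at most $I_*$.

For the converse, omit $t$. The function $\tilde I$ is convex. Indeed, $E(\tau-\sigma)^2=\int(\tau f-\sigma f)^2/f\,d\mu$ is jointly convex in $(\tau f-\sigma f,\,f)$, and a mixture of the functions $\sigma f$ available at two points of $H$ is available at the corresponding mixture of these points.

If $c<I_*(\eta)$, the point $(f_\eta,c)$ lies outside the closure of the convex set $\{(f_{\eta'},y):y\ge\tilde I(\eta')\}$ in $L^1(\mu)\times\mathbb R$. So there are a bounded $a_0$ and numbers $\alpha,m$ with
$$E_\eta a_0+\alpha c<m\le E_{\eta'}a_0+\alpha\tilde I(\eta')\quad\text{for all }\eta'.$$
Taking $\eta'=\eta$ shows that $\alpha>0$. Then $a=(m-a_0)/\alpha$ satisfies $E_\eta a>c$ and $E_{\eta'}a\le\tilde I(\eta')$ for all $\eta'$. Lemma 2.1 supplies $g$, and (2.11) is proved.

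*Step 2: the influence function.* If $(a,g)$ and $(a',g')$ are certified, then so is
$$\Big(\tfrac12(a+a')+\min\{\tfrac14(g-g')^2,M\},\ \tfrac12(g+g')\Big)$$
for every $M$. Letting $M\to\infty$ in (2.11) gives $E(g-g')^2\le2(I_*-Ea)+2(I_*-Ea')$. Hence there is a $\phi_{\eta t}\in L^2(P_{\eta t})$ such that every certified pair satisfies

$$E_{\eta t}(g-\phi_{\eta t})^2\le2\big(I_*(\eta,t)-E_{\eta t}\,a\big).\tag{2.12}$$

As a limit of unbiased functions, φ is orthogonal to the constants and to the nuisance scores. Moreover $Q(\phi)\ge I_*$. So if $I_*>0$,

$$B:=E\phi\tau\ge\tfrac12(I_*+E\phi^2)>0,\qquad E\phi^2/B^2\le1/I_*.\tag{2.13}$$

Finally, $Q(\phi)=\tilde I-E(\phi-\tilde\tau)^2$, so $\phi=\tilde\tau$ when $I_*=\tilde I$. It therefore suffices to construct an estimator with influence function $\phi/B$.

*Step 3: countably many pairs.* Let $L^0$ be the Polish space of measurable functions under convergence in μ-measure. For each integer $M$, the set of $(t,a,g)$ such that $(a,g)$ is certified at $t$ and $|a|\le M$ is closed in $\Theta\times L^0\times L^0$. Indeed, along a convergent sequence in this set, the functions $gs_{\eta t}$ converge in measure and satisfy

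$$\|gs_{\eta t}\|\le2\|\rho_{\eta t}\|+\sqrt M.\tag{2.14}$$

They therefore converge weakly. This preserves unbiasedness and, by (2.2), the inequality $Q\ge Ea$.

For each $M$ and each ball of a countable base of $L^0$, apply the Jankov-von Neumann theorem (Kechris (1995), 18.1). It selects, Lebesgue measurably in $t$, a certified pair with $|a|\le M$ and $a$ in the ball, whenever there is one. Otherwise we take $(0,0)$. List these selections as $(a_{jt},g_{jt})$, inserting zero pairs so that $|a_{jt}|\le j$. By (2.11) and bounded convergence,

$$I_*(\eta,t)=\sup_jE_{\eta t}\,a_{jt}.\tag{2.15}$$

By Lusin's theorem there are disjoint compact sets $\Theta_1,\Theta_2,\ldots$, whose union $\Theta_\infty$ has full measure in Θ, on each of which all selections are continuous. Outside $\Theta_\infty$ we replace the selections by $(0,0)$. We take versions that are jointly measurable in $t$ and $x$.

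*Step 4: a $\sqrt N$-consistent estimator.* Take the first $k$ for which $\Theta_k$ meets $[\tilde\theta_N-\delta_N,\tilde\theta_N+\delta_N]$, and use the estimator of lemma 2.3 for $\Theta'=\Theta_k$. The required norm bound is (2.14). If $\theta\in\Theta_\infty$, the set containing θ is chosen with probability tending to one.

If $I_*(\eta,\theta)>0$, some $j$ has $E_\theta a_{j\theta}>0$, and hence $\langle g_{j\theta}s_\theta,\rho\rangle>0$. Since $t\mapsto g_{jt}s_t$ is weakly continuous on $\Theta_k$, (2.6) holds. We again round the resulting $\hat\theta_N$ to the lattice.

*Step 5: the final estimator.* Let $U$ be uniform on $(0,1)$ and independent of the sample, and let $h=N^{-1/8}$. For a lattice point $t_N$ put
$$\vartheta=t_N+UN^{-1/2},\qquad\vartheta'=t_N+(1+U)h.$$
On a half sample, let $\hat\jmath(t)$ maximize $\mathbb P_na_{jt}$ over $j\le\log N$, and define
$$\hat g_t=g_{\hat\jmath(t)t},\qquad\hat B=-\,\mathbb P_n[\hat g_{\vartheta'}]_{1/h}\big/(\vartheta'-t_N).$$
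Define $T_N(t_N)$ as in (2.10), with leading term ϑ, and with $\hat g_\vartheta$ and $\hat B$ computed from the other half. Our estimator is $T_N(\hat\theta_N)$.

Fix η. The maps $t\mapsto E_ta_{jt}$, $t\mapsto I_*(\eta,t)$ and $t\mapsto\phi_ts_t\in L^2(\mu)$ are measurable on $\Theta_\infty$, by (2.15) and (2.12). By the theorems of Lusin and Lebesgue, almost every θ is a density point of a compact subset of $\Theta_\infty$ on which all of them are continuous. Fix such a θ with $I_*>0$, and a nonrandom $t_N=\theta+O(N^{-1/2})$.

Each of ϑ and $\vartheta'$ is uniform on an interval whose length is comparable to its greatest distance from θ. So both lie in the compact set with probability tending to one. For $t=\vartheta$ or $t=\vartheta'$ we also have
$$\max_{j\le\log N}|\mathbb P_na_{jt}-E_ta_{jt}|=o_P(1),$$
because the sampling error is $O_P(N^{-1/2}\log^2N)$ and the bias is $O(h\log N)$. Together with (2.15), this gives $I_*(\eta,t)-E_ta_{\hat\jmath(t)t}=o_P(1)$. By (2.12),

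$$\|\hat g_ts_t-\phi_\theta s_\theta\|=o_P(1),\qquad t=\vartheta,\vartheta'.\tag{2.16}$$

Put $u=[\hat g_{\vartheta'}]_{1/h}$ and $A=\{|\hat g_{\vartheta'}|>1/h\}$. Then $P_\theta(A)=o_P(1)$, so (2.16) gives $\|\hat g_{\vartheta'}s_{\vartheta'}1_A\|=o_P(1)$. Hence $us_{\vartheta'}\to\phi_\theta s_\theta$ in probability, and $E_{\vartheta'}u=o_P(h)$ by (2.1). Now (2.5) yields
$$E_\theta u=-(\vartheta'-\theta)B+o_P(h).$$
Given $U$, the function $u$ is one of at most $\log N$ functions bounded by $1/h$. Thus $\mathbb P_nu-E_\theta u=o_P(h)$, and $\hat B\to B$ in probability.

Apply lemma 2.4 to each half, conditionally on $U$ and the other half. It gives
$$T_N(t_N)=\theta+\mathbb P_N\phi_\theta/B+o_P(N^{-1/2}).$$
As before, we may substitute $\hat\theta_N$ for $t_N$. Step 2 completes the proof. ∎

PROOF OF THEOREM 1.3(ii). Fix $\eta_0,\eta_1\in H$ and a real $c$. Let $\eta_\lambda$ be as above, and put
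$$i_c(\theta,\lambda)=E_{\eta_\lambda\theta}\big(\tau+c(f_{\eta_1\theta}-f_{\eta_0\theta})/f_{\eta_\lambda\theta}\big)^2.$$
By (b) and (c), $r(\eta_\lambda,\theta)\ge1/i_c(\theta,\lambda)$ almost everywhere on each line $\lambda=\lambda_0+c\theta$ in $\Theta\times(0,1)$. Both sides are Borel functions of $(\theta,\lambda)$. By Fubini's theorem there is a sequence of values $\lambda\to\frac12$, for each of which the inequality holds for almost every θ. Since $r\le V$ and $V$ is upper semicontinuous,

$$V(\eta_{1/2},\theta)\ge1/i_c(\theta,\tfrac12)\quad\text{for almost every }\theta.\tag{2.17}$$

The curves $\theta\mapsto(s_{\eta\theta},\rho_{\eta\theta})$ form a separable set under locally uniform convergence. Discard the null sets in (2.17) for rational $c$ and for $\eta_0,\eta_1$ in a countable dense set. By (c) and upper semicontinuity, (2.17) then holds at each remaining θ for all $\eta_0,\eta_1$ and $c$. This says that $V(\cdot,\theta)\ge1/\tilde I(\cdot,\theta)$. A last use of upper semicontinuity gives $V(\cdot,\theta)\ge1/I_*(\cdot,\theta)$. ∎

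PROOF OF THEOREM 1.4. Let $\Theta=\mathbb R$ and observe $(Y,J,Z)$, where $Y=\theta+\epsilon$, $J$ is a positive integer and $Z$ is an integer. Let $H$ consist of all densities of $(\epsilon,J,Z)$ that have finite Fisher information for translation of ε and satisfy
$$P(J=j)=2^{-j},\qquad E\epsilon^2\le2,\qquad E(Z^2\mid J)\le2,\qquad E(Z\mid J)=E\epsilon.$$
Assumptions (1.1) and (1.2) hold, and $\tilde I$ does not depend on θ. The variable $Y-Z$ has mean θ and variance at most 8, so its sample mean is uniformly $\sqrt N$-consistent. Also $\epsilon-Z$ is unbiased with $E(\epsilon-Z)\tau=1$, whence $\tilde I\ge1/8$.

Let $\mathcal K\subset H$ be the set on which ε is standard normal and independent of $(J,Z)$, and the law $q_j$ of $Z$ given $J=j$ is symmetric with variance $v_j\le1$ for every $j$. The $L^1$-distance on $\mathcal K$ is $\sum2^{-j}\|q_j-q_j'\|_1$, so $\mathcal K$ is compact. On $\mathcal K$ we have $\tau=\epsilon$.

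The points with $v_j=0$ for some $j$ are dense in $\mathcal K$. At such a point the unbiased function $\epsilon-2^jZ1_{\{J=j\}}$ equals τ almost surely, so $\tilde I=1$.

The points with bounded $Z$ and all $v_j=1$ are also dense. For large $j$, replace $q_j$ by the uniform law on $\{\pm1\}$. For each remaining $j$, approximate $q_j$ by a finitely supported symmetric law of variance below 1, and raise the variance to 1 by a small mass at two distant points.

At such a point, let $w$ be odd, smooth and bounded, with bounded derivative and $E\epsilon w(\epsilon)=1$. For small $|\lambda|$ the density $\eta\cdot\{1+\lambda(Z+w(\epsilon))\}$ belongs to $H$, since under it $E(Z\mid J)=E\epsilon=\lambda$ and the second moments are unchanged. So $Z+w(\epsilon)$ is a nuisance score. Letting $w(\epsilon)\to\epsilon$ in quadratic mean, we find
$$\tilde I\le E\big(\epsilon-\tfrac12(Z+\epsilon)\big)^2=\tfrac12.$$

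Suppose that an estimator as in the statement exists. The functions
$$\eta\mapsto\int_0^1E_{\eta\theta}\cos\big(\sqrt N(T_N-\theta)\big)\,d\theta$$
are continuous on $\mathcal K$ and converge pointwise to $\exp\{-1/(2\tilde I(\eta))\}$. By Baire's theorem, the limit has a point of continuity in $\mathcal K$. This is impossible, because $\{\tilde I=1\}$ and $\{\tilde I\le\frac12\}$ are both dense. ∎

## 3. ESTIMATING A PARAMETER IN A MIXTURE.

Let $d=1$, let $H$ be the set of all probability measures on a compact metric space $\mathcal Z$, and let
$$f_{\eta\theta}(x)=\int k_{z\theta}(x)\,d\eta(z)$$
for a jointly measurable family of densities $k_{z\theta}$. We make three assumptions.

(3.1) The map $\theta\mapsto k_{z\theta}^{1/2}\in L^2(\mu)$ is differentiable, and it and its derivative are continuous in $(z,\theta)$.

(3.2) For each θ there is a constant $C$ with $k_{z\theta}\le Ck_{z'\theta}$ for all $z,z'$.

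(3.3) The distribution $P_{\eta\theta}$ determines $(\eta,\theta)$.

**COROLLARY 3.1.** *Under* (3.1)–(3.3) *there is a randomized estimator that is efficient for every η with support $\mathcal Z$ and almost every θ with $\tilde I(\eta,\theta)>0$.*

PROOF. Assumption (1.2) follows as in (c), with the norm of $L^2(\eta)$ in place of the Euclidean norm.

To verify (1.5), use the distance $\sum_j2^{-j}j^{-1}|Pw_j-P'w_j|$ and compact sets $C_m\uparrow\Theta$. Take the least $m$ for which a point of $H\times C_m$ gives a distribution at distance less than $N^{-1/3}$ from the empirical distribution. Let $\tilde\theta_N$ be the θ-coordinate of such a point. If $\theta\in C_{m_0}$, then with probability tending to one the error is at most $\omega_{m_0}(2N^{-1/3})$. Here $\omega_m$ is the modulus of continuity of θ as a function of the distribution on $H\times C_m$, which tends to 0 by compactness and (3.3). A diagonal argument gives one sequence $\delta_N\to0$ that eventually exceeds each of these bounds.

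It remains to prove lower semicontinuity. Fix θ and an η of full support, with efficient score $\tilde\tau$. By (3.2), $k_z\le Cf_\eta$, so $z\mapsto\tilde\tau k_z^{1/2}$ is continuous in $L^2(\mu)$. For bounded $b$ with $\int b\,d\eta=0$, the function $\int k_z\,b(z)\,d\eta(z)/f_\eta$ is a nuisance score. Hence $\int\tilde\tau k_z\,d\mu=0$ for η-almost every $z$, and by continuity for every $z$. Thus $\tilde\tau$ is unbiased, and
$$\tilde I(\eta')\ge Q_{\eta'}(\tilde\tau)=\int Q_{\delta_z}(\tilde\tau)\,d\eta'(z),$$
with equality at $\eta'=\eta$. The integrand is continuous in $z$. By compactness and (3.3), $\|f_{\eta'}-f_\eta\|_1\to0$ implies that $\eta'\to\eta$ weakly. So $\tilde I$ is lower semicontinuous at η, and theorem 1.3 applies. ∎

An instance is quadratic regression with errors in the variables. One observes
$$(Y_1,Y_2)=(z+\epsilon_1,\ \theta z^2+\epsilon_2),$$
where $z$ has an unknown distribution on $[1,2]$, and $\epsilon_1,\epsilon_2$ are standard logistic and independent of each other and of $z$. Assumptions (3.1) and (3.2) follow from the form of the logistic density. Assumption (3.3) holds because its characteristic function has no zeros. The function $Y_2-\theta(Y_1^2-\pi^2/3)$ is unbiased and has inner product $\int z^2d\eta>0$ with τ, so $\tilde I>0$ everywhere. The information bound is therefore attained for every η of full support and almost every θ, although the efficient score has not been computed.
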